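# The Critical Ridge of Optimality-Gap Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimality-gap balancing combines $K$ unit-normalized task gradients, with weights computed from the regularized Gram matrix $G+\rho I$. The method treats every Hessian as isotropic, and the ridge $\rho$ is added for numerical stability. We ask how much anisotropy the method tolerates at a given ridge. For strongly convex losses with condition number at most $\kappa$, the answer is governed by an explicit function $\rho_\star(\kappa)$. It equals $(\sqrt\kappa-1)^2/(4\sqrt\kappa)$ for $\kappa\le4$, and then follows a second algebraic branch that diverges at $\kappa=5+4\sqrt2$. If $\rho>K\rho_\star(\kappa)$, the update descends a hidden objective, and every run with vanishing, nonsummable steps approaches the Pareto set. If $K\ge7$ and $0<\rho<(K-6)\rho_\star(\kappa)-3$, an open set of initializations can be trapped away from the Pareto set for all small step sizes. The critical ridge is therefore $K\rho_\star(\kappa)$, up to an additive term independent of $K$.

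## 1 Introduction

Gradient-based multi-task learning turns several task gradients into one shared update. Liu et al. [1] choose this update by maximizing the worst normalized improvement rate. They model the Hessian of task $i$ by $\|g_i\|I$, which reduces the choice to a minimum-norm problem over unit gradients, and they add a ridge $\rho I$ to the Gram matrix. Their convergence theorem assumes $\rho=0$, whereas their experiments use $\rho>0$.

However, the ridge changes the dynamics. Without it, the update is a descent direction for every task and vanishes on the whole Pareto set. With it, the update may increase some losses, and it vanishes only where the unit gradients sum to zero. For isotropic quadratics, such a point is a geometric median of the task minimizers, and the mean distance to the minimizers certifies progress. Once the Hessians are anisotropic, the mean of the unit gradients is generally not a gradient, and no certificate is apparent.

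In this paper, we ask how far from isotropic the losses can be before the regularized method stops optimizing. Two angles decide the matter. The ridge lets the update tilt away from the mean unit gradient by at most an angle $\varphi$, which depends on $K/\rho$. Anisotropy twists that mean away from the gradient of a hidden objective by at most an angle $\psi$, which depends on $\kappa$. We compute both and prove convergence when $\varphi+\psi<\pi/2$.

We then show that the two angles can add up along an attracting cycle that avoids the Pareto set. The construction loses only six tasks against the positive result, or four when $K$ is even. Thus a small positive ridge can fail on a problem class where both a zero ridge and a large ridge are safe.

## 2 Related Work

**Gradient Aggregation.** Minimum-norm aggregation originates in multi-objective optimization [2] and was brought to multi-task learning in [3]. Ridge terms are used in [4, 5] to stabilize the weights of unnormalized gradients. Hu, Ho and Yu [6] prove convergence whenever the update lies in the convex hull of the gradients and is sufficiently aligned with the gradient of a smooth surrogate. They verify this with fixed linear combinations of the losses, for non-conflicting updates and for a family of subproblems in the raw gradients. Neither case covers a fixed ridge on normalized gradients. Direction-based bargaining [7, 8] also uses unit gradients, but its convergence statements concern a different iteration, weighted by distances to the task minimizers.

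**Area Contraction and Operator Angles.** Smith [9] and Li and Muldowney [10] deduce convergence of a flow from contraction of areas; see [11] for an exposition and [12] for a recent treatment with continuous Lyapunov functions. We borrow this idea. The flow that contracts areas here is an auxiliary one, so we also need a sharp angle bound to transfer its Lyapunov function to the algorithm. Writing a field as a gradient up to a skew-symmetric correction is familiar from [13]. For $\kappa\le4$, our criterion coincides with the condition of Strang [14] and Gustafson [15] under which a product of two positive definite matrices has positive definite symmetric part, at condition numbers $\kappa$ and $1+K/\rho$. For $\kappa>4$, that condition is no longer sufficient.

## 3 Method

We bound the tilt and the twist separately, convert the twist bound into an objective, and then state the threshold.

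### 3.1 Problem Setup

**Losses.** Fix $\kappa>1$. Losses $l_1,\dots,l_K$ on $\mathbb R^m$ are *$\kappa$-conditioned* if each $l_i$ is $\mu_i$-strongly convex and its gradient $g_i$ is $L_i$-Lipschitz, with $L_i=\kappa\mu_i$. The scales $\mu_i>0$ are arbitrary. Let $a_i$ be the minimizer of $l_i$. A point is Pareto stationary if $0\in\operatorname{conv}\{g_i\}$. For these losses, this is equivalent to Pareto optimality.

**Update.** Put $\hat g_i=g_i/\|g_i\|$, with $\hat g_i=0$ at $a_i$, and $G_{ij}=\langle\hat g_i,\hat g_j\rangle$. For $\rho>0$, the method of [1] is
$$
\lambda=\arg\min_{\lambda\ge0,\ \mathbf 1^\top\lambda=1}\lambda^\top(G+\rho I)\lambda,\qquad d=\sum_i\lambda_i\hat g_i,\qquad \theta_{t+1}=\theta_t-\eta_t\,d(\theta_t),
\tag{1}
$$
with steps $\eta_t>0$. We also write
$$
F=\frac1K\sum_i\hat g_i,\qquad \Lambda=\frac1K\sum_i\frac{L_i}{\|g_i\|}.
$$

### 3.2 Tilt from the Ridge

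Let $\bar\lambda=\mathbf 1/K$. First-order optimality of $\lambda$, tested against $\bar\lambda$, and the Cauchy–Schwarz inequality give
$$
\langle d,F-d\rangle\ \ge\ \rho\|\lambda-\bar\lambda\|^2\ \ge\ \frac\rho K\|F-d\|^2 .
\tag{2}
$$
Completing the square, $\|F-(1+\frac K{2\rho})d\|\le\frac K{2\rho}\|d\|$. Hence
$$
\|d\|\le\|F\|\le\Big(1+\frac K\rho\Big)\|d\|,\qquad \angle(d,F)\le\varphi:=\arcsin\frac K{K+2\rho}.
\tag{3}
$$
In particular, $d$ and $F$ have the same zeros for every $\rho>0$.

### 3.3 Twist from Anisotropy

The Jacobian of a unit gradient $u$ is a positive multiple of $(I-uu^\top)H$, where $H$ is the Hessian. A *section* of a matrix $B$ is the $2\times2$ matrix $C=(e_j^\top Be_k)_{j,k}$ for an orthonormal pair $e_1,e_2$. Write $\operatorname{curl}C=C_{21}-C_{12}$, and define
$$
S(\kappa)=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\max_{0\le s\le1}\frac{(1-s)(1+\kappa s)}{(1+s)^3}.
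\tag{4}
$$
This function is continuous and strictly increasing. Appendix A shows that the maximum equals $1$ for $\kappa\le4$, and that $S$ reaches $1$ at $\kappa_\star=5+4\sqrt2$. For $\kappa<\kappa_\star$, put
$$
\psi=\arcsin\sqrt{S(\kappa)},\qquad \rho_\star(\kappa)=\tfrac12(\sec\psi-1).
\tag{5}
$$
Set $\rho_\star(\kappa)=\infty$ for $\kappa\ge\kappa_\star$.

**Proposition 1.** *Let $1<\kappa<\kappa_\star$.*

*(i) If $\|u\|=1$ and $I\preceq H\preceq\kappa I$, every section $C$ of $B=(I-uu^\top)H$ satisfies $|\operatorname{curl}C|\le\tan\psi\,\operatorname{tr}C$.*

*(ii) There are such $u,H$ in $\mathbb R^3$ for which $B_{33}>0$ and the upper-left block $C$ satisfies $\operatorname{curl}C=\tan\psi\,\operatorname{tr}C>0$ and $\det C\le0$.*

### 3.4 The Hidden Objective

The inequality in (i) survives averaging over tasks. It says that the flow of $-F$ contracts each area element at a rate that controls the curl on that element. Integrating along the flow produces an objective.

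**Proposition 2.** *For $\kappa$-conditioned losses with $\kappa<\kappa_\star$, there is a $1$-Lipschitz function $V:\mathbb R^m\to\mathbb R$ such that, for all $h\in\mathbb R^m$ and $\theta\notin\{a_1,\dots,a_K\}$,*
$$
V(\theta-h)\le V(\theta)-\|F(\theta)\|\,\|h\|\cos\big(\angle(F(\theta),h)+\psi\big)+\Lambda(\theta)\|h\|^2 .
\tag{6}
$$

The function $V$ does not depend on $\rho$, and the algorithm never computes it.

### 3.5 The Critical Ridge

By (3) and (5), the condition $\varphi+\psi<\pi/2$ is equivalent to $\rho>K\rho_\star(\kappa)$.

**Theorem 1.** *Let the losses be $\kappa$-conditioned and $\rho>K\rho_\star(\kappa)$. Put $c=\cos(\varphi+\psi)>0$. Let $\theta_0$ be arbitrary and $R=\max_i\|\theta_0-a_i\|$.*

*(i) If $\eta_t\to0$ and $\sum_t\eta_t=\infty$, the iterates are bounded. Every accumulation point is a zero of $F$ or a task minimizer, and is therefore Pareto optimal.*

*(ii) If $\eta_t=\eta$ and $\eta\Lambda(\theta_t)\le c/2$ for all $t<T$, then*
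$$
\frac1T\sum_{t<T}\|d(\theta_t)\|^2\le\frac{2(\kappa+1)(R+\eta)}{c\,\eta\,T}.
$$

**Theorem 2.** *Let $K\ge6$. Put $k=4$ if $K$ is even and $k=6$ if $K$ is odd. Suppose*
$$
0<\rho<(K-k)\,\rho_\star(\kappa)-k/2 .
\tag{7}
$$
*Then there are $C^\infty$ $\kappa$-conditioned losses on $\mathbb R^{K+3}$, a compact set $U$ with nonempty interior, and $\bar\eta>0$ with two properties. The set $U$ contains no Pareto-stationary point, and every run of (1) that starts in $U$ and uses steps $\eta_t\le\bar\eta$ stays in $U$.*

Define the *critical ridge* as the supremum of the $\rho$ for which some $\kappa$-conditioned problem has a run, with steps as in Theorem 1(i), that accumulates outside the Pareto set. For $\kappa<\kappa_\star$, the two theorems show that it equals $K\rho_\star(\kappa)-O_\kappa(1)$. For $\kappa\ge\kappa_\star$ and $K\ge6$, no positive ridge is safe.

## 4 Analysis

### 4.1 Comparison with Prior Guarantees

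Proposition 2 of [1] allows nonconvex losses. It requires $\rho=0$, square-summable steps, and $\|g_i(\theta_t)\|\ge2\underline\beta>0$. For well-conditioned losses, Theorem 1(i) covers a fixed positive ridge without the last two assumptions.

When the gradient bound does hold and $L_i\le L$, Theorem 1(ii) applies with $\eta=c\underline\beta/L$. The unregularized max-min improvement rate of [1] is $\min_\lambda\lambda^\top G\lambda\le\|d\|^2$, so its running average is $O(1/T)$, independently of the dimension.

No gradient vanishes on the compact set $U$ of Theorem 2. With suitable steps, the trapped runs therefore meet every hypothesis of that proposition except $\rho=0$.

Table 1 evaluates the theorems at three pairs $(K,\rho)$ used in [1]. It describes strongly convex problems of these sizes, and makes no claim about the neural benchmarks themselves.

*Table 1: Condition numbers covered by the two theorems.*

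| $K$ | $\rho$ | Convergence guaranteed | Counterexample exists |
|---|---|---|---|
| 3 | 1.5 | $\kappa\le8.0$ | not covered |
| 11 | 1.5 | $\kappa\le4.2$ | $\kappa\ge9.4$ |
| 40 | 0.15 | $\kappa\le1.27$ | $\kappa\ge2.64$ |

### 4.2 Ablations

The failure needs all three of the following ingredients.

***i)* The ridge.** At $\rho=0$, the guarantee of [1] applies.

***ii)* The normalization.** With raw gradients, the first inequality in (2) gives $\langle d,\frac1K\sum_ig_i\rangle\ge\|d\|^2$. This is the alignment condition of [6] for the mean loss, at every $\rho$.

***iii)* The anisotropy.** Isotropic quadratics are $\kappa$-conditioned for every $\kappa>1$. Since $\rho_\star(\kappa)\to0$ as $\kappa\to1$, Theorem 1 covers them at every $\rho>0$.

## 5 Conclusion

The isotropic model and the Gram ridge of optimality-gap balancing cannot be chosen independently. To be safe against anisotropy $\kappa$, a positive ridge must grow linearly with the number of tasks, and the exact slope is $\rho_\star(\kappa)$.

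**Limitations and Future Directions.** We do not determine the additive term in the critical ridge, which matters for small $K$ or $\rho$, and we give no counterexample for $K\le5$. The counterexamples have Hessians arbitrarily close to constant, but they are not exactly quadratic. Theorem 1 does not assert convergence to a single point. Stochastic gradients, momentum, and adaptive preconditioning are not treated.

## Appendix

- Section A computes the twist angle (Proposition 1).
- Section B constructs the hidden objective (Proposition 2).
- Section C proves convergence above the threshold (Theorem 1).
- Section D constructs the trap below it (Theorem 2).

## A Proof of the Twist Bound

**The function $S$.** Put $D=1-4s+s^2$. The derivative of the maximand in (4) has the sign of $\kappa D-(4-2s)$, which decreases on $[0,1]$. For $\kappa\le4$, the maximizer is therefore $s=0$. For $\kappa>4$, it lies in $(0,1)$ and satisfies
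$$
\kappa=\frac{4-2s}D,\qquad \kappa-1=\frac{(3-s)(1+s)}D,\qquad S=\frac{(3-s)^2}{(5-s)^2D}.
\tag{8}
$$
With $E=1-6s+s^2$, we have the polynomial identity
$$
(5-s)^2D=(3-s)^2+(4-s)^2E.
\tag{9}
$$
Thus $S<1$ exactly when $E>0$. Equality $S=1$ holds at $s=3-2\sqrt2$, where $\kappa=5+4\sqrt2$.

*Proof of Proposition 1(i).* Rotating $e_1,e_2$ within their plane preserves trace and curl. We may thus assume $u=\sqrt{1-s}\,e_1+\sqrt s\,e_3$, where $e_3$ is a unit normal to the plane and $s\in[0,1]$ is now arbitrary. If $m=2$, we first add a coordinate. By continuity, assume $0<s<1$.

Let $a=\sin\psi$, $b=\pm\cos\psi$ and $\omega=\sqrt{s(1-s)}$. Then $a\operatorname{tr}C+b\operatorname{curl}C=\operatorname{tr}(NH)$, where $N$ is supported on $\operatorname{span}(e_1,e_2,e_3)$ and is given there by
$$
N=\frac12\begin{pmatrix}2as&b(1-s)&-a\omega\\ b(1-s)&2a&b\omega\\ -a\omega&b\omega&0\end{pmatrix}.
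$$
The trace, the sum of principal $2\times2$ minors, and the determinant of this matrix are
$$
a(1+s),\qquad \tfrac14\big[a^2(1+s)^2-(1-s)\big],\qquad -\tfrac14as(1-s).
$$
So it has exactly one negative eigenvalue, say $-\nu$. For $y=a(1+s)/(\kappa-1)$, these invariants give
$$
\det(N+yI)=\frac{a}{4(\kappa-1)}\Big[\Big(\frac{\kappa+1}{\kappa-1}\Big)^2a^2(1+s)^3-(1-s)(1+\kappa s)\Big].
$$
This is nonnegative because $a^2=S(\kappa)$, so $\nu\le y$. Evaluating the trace in an eigenbasis of $N$,
$$
\operatorname{tr}(NH)\ge\operatorname{tr}N-(\kappa-1)\nu\ge0 .
$$
The two signs of $b$ give the claim. $\square$

*Proof of Proposition 1(ii).* Take $H=I+(\kappa-1)zz^\top$ with $\|z\|=1$. Write $\langle u,e_3\rangle=\sqrt s$, $\langle u,z\rangle=p$ and $\langle z,e_3\rangle=q$, all in $[0,1]$. Such unit vectors exist whenever their Gram determinant
$$
\Gamma=1-s-p^2-q^2+2pq\sqrt s
$$
is nonnegative. After reflecting the plane if necessary,
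$$
\begin{aligned}
\operatorname{tr}C&=1+s+(\kappa-1)(1-p^2-q^2+pq\sqrt s), &\operatorname{curl}C&=(\kappa-1)p\sqrt\Gamma,\\
\det C&=\kappa s-(\kappa-1)pq\sqrt s, & B_{33}&=1-s+(\kappa-1)(q^2-pq\sqrt s).
\end{aligned}
$$
Here $\det C$ is the $(3,3)$ entry of $\operatorname{adj}B=(\kappa I-(\kappa-1)zz^\top)uu^\top$.

For $\kappa\le4$, take $s=q=0$ and $p^2=\kappa/(\kappa+1)$. Then $\operatorname{tr}C>0$, $\det C=0$, $B_{33}=1$, and $\operatorname{curl}C/\operatorname{tr}C=(\kappa-1)/(2\sqrt\kappa)=\tan\psi$.

For $\kappa>4$, take $s$ from (8) and
$$
p^2=\frac4{(5-s)(1+s)},\qquad q^2=\frac{s(5-s)}{1+s}.
$$
Then $pq\sqrt s=2s/(1+s)\le q^2$, so $B_{33}>0$. Also $\Gamma=E/((5-s)(1+s))>0$, and
$$
\operatorname{tr}C=\frac{2(4-s)E}{(5-s)D},\qquad \operatorname{curl}C=\frac{2(3-s)\sqrt E}{(5-s)D},\qquad \det C=-\frac{2s}D .
$$
By (8) and (9), the ratio of curl to trace is $\tan\psi$. $\square$

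## B Construction of the Hidden Objective

*Proof of Proposition 2.* Rescaling the losses changes neither $F$ nor $\Lambda$, so assume $\mu_i=1$. Let $|p\wedge q|$ denote the area of the parallelogram spanned by vectors $p,q$.

**Smoothing.** Mollify $l_i$ to obtain smooth functions $l_i^n$ with $I\preceq\nabla^2l_i^n\preceq\kappa I$ and $\nabla l_i^n\to g_i$. Set
$$
F_n=\frac1K\sum_i\frac{\nabla l_i^n}{\sqrt{\|\nabla l_i^n\|^2+1/n}} .
$$
Then $\|F_n\|\le1$, and $F_n\to F$ away from the $a_i$. The Jacobian of each summand is a positive multiple of $\beta(I-uu^\top)H+(1-\beta)H$, with $\|u\|=1$ and $0\le\beta<1$. By Proposition 1, every section $C$ of the Jacobian $J$ of $F_n$ satisfies
$$
\operatorname{tr}C>0,\qquad|\operatorname{curl}C|\le\tan\psi\,\operatorname{tr}C .
\tag{10}
$$
Let $\phi_t$ be the flow of $-F_n$. By strong convexity, all sufficiently large balls about the origin are forward invariant. On each of them, $\operatorname{tr}C$ has a positive lower bound.

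**Accumulated curl.** Fix $x$. Let $X_t$ be the Jacobian of $\phi_t$ at $x$, and put
$$
J_t=J(\phi_t(x)),\qquad Z_t=X_t^\top(J_t^\top-J_t)X_t .
$$
For independent $p,q$, let $\alpha(t)=|X_tp\wedge X_tq|$, and let $C_t$ be a section of $J_t$ on the plane of $X_tp,X_tq$. Since $\dot X_t=-J_tX_t$, we have $\dot\alpha=-\alpha\operatorname{tr}C_t$. By (10),
$$
|p^\top Z_tq|=\alpha\,|\operatorname{curl}C_t|\le-\tan\psi\;\dot\alpha .
$$
Both $\alpha$ and $Z_t$ decay exponentially, locally uniformly in $x$. Hence $\Omega(x)=\int_0^\infty Z_t\,dt$ is continuous and skew-symmetric, and
$$
|p^\top\Omega q|\le\tan\psi\,|p\wedge q| .
\tag{11}
$$

**Exactness.** Let $\mathcal E_T(x)=\int_0^T\|F_n(\phi_t(x))\|^2dt$. We have
$$
\nabla \mathcal E_T=2\int_0^TX_t^\top J_t^\top F_n(\phi_t)\,dt,\qquad \frac d{dt}\big[X_t^\top F_n(\phi_t)\big]=-X_t^\top(J_t^\top+J_t)F_n(\phi_t).
$$
Integrate the second identity, add the first, and use $F_n(\phi_t(x))=X_tF_n(x)$. This gives
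$$
\Big(I+\int_0^TZ_t\,dt\Big)F_n=\nabla \mathcal E_T+X_T^\top F_n(\phi_T).
$$
The Jacobian of the last term has skew part $-Z_T/2$, because the terms containing second derivatives of $\phi_T$ are symmetric. By Stokes' theorem, the circulation of the right side around any triangle tends to zero as $T\to\infty$.

The continuous field $(I+\Omega)F_n$ therefore has zero circulation around every triangle. So there is $V_n\in C^1$ with
$$
V_n(0)=0,\qquad\nabla V_n=\cos\psi\,(I+\Omega)F_n .
$$
Since $\Omega F_n\perp F_n$, inequality (11) gives $\|\nabla V_n\|\le1$. It also gives $-\langle\nabla V_n,h\rangle\le\Psi_h(F_n)$, where
$$
\Psi_h(f)=-\cos\psi\,\langle f,h\rangle+\sin\psi\,|f\wedge h|=-\|f\|\|h\|\cos(\angle(f,h)+\psi).
$$

**Passing to the limit.** By the Arzelà–Ascoli theorem, a subsequence of $V_n$ converges locally uniformly to a $1$-Lipschitz function $V$. A nondegenerate segment contains only finitely many $a_i$, so dominated convergence yields
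$$
V(\theta-h)-V(\theta)\le\int_0^1\Psi_h\big(F(\theta-\sigma h)\big)\,d\sigma .
$$
The function $\Psi_h$ is $\|h\|$-Lipschitz. The elementary inequality $\|\hat g'-\hat g\|\le2\|g'-g\|/\|g\|$ gives $\|F(\theta-\sigma h)-F(\theta)\|\le2\Lambda(\theta)\sigma\|h\|$. Integrating proves (6). $\square$

## C Convergence Above the Threshold

*Proof of Theorem 1.*

**Boundedness.** Translate so that $\theta_0=0$, and let $\bar\eta=\sup_t\eta_t$. Conditioning gives $\langle\hat g_i,\theta-a_i\rangle\ge\|\theta-a_i\|/\kappa$. Therefore
$$
\langle d,\theta\rangle\ge(\|\theta\|-R)/\kappa-R .
$$
If $\|\theta\|\ge(\kappa+1)R+\kappa\bar\eta$, this is at least $\bar\eta$. Since $\|d\|\le1$, a step from such a point cannot increase $\|\theta\|$. It follows that $\|\theta_t\|\le(\kappa+1)(R+\bar\eta)$.

**Descent.** If $\eta_t\Lambda(\theta_t)\le c/2$, then (3) and (6) give
$$
V(\theta_{t+1})\le V(\theta_t)-\tfrac c2\,\eta_t\|F(\theta_t)\|\,\|d(\theta_t)\| .
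\tag{12}
$$
Summing, and using $\|F\|\ge\|d\|$ and $V(\theta_0)-V(\theta_T)\le\|\theta_T\|$, proves (ii).

**Convergence of the values.** We have $\Lambda(\theta)\le\kappa/\min_i\|\theta-a_i\|$. So $V$ can increase at step $t$ only if $\theta_t$ is within $2\kappa\eta_t/c$ of some $a_i$. In that case, both $V(\theta_t)$ and $V(\theta_{t+1})$ equal $V(a_i)+O(\eta_t)$. Each level outside the finite set $\{V(a_i)\}$ is thus crossed upward only finitely often, and the bounded sequence $V(\theta_t)$ converges.

**Accumulation points.** Suppose an accumulation point $\bar\theta$ is neither an $a_i$ nor a zero of $F$. On a closed ball of some radius $2\epsilon$ about $\bar\theta$, the function $\Lambda$ is bounded, $\|F\|\ge b>0$, and $\|d\|\ge b/(1+K/\rho)$.

Start at a late iterate within $\epsilon$ of $\bar\theta$, and follow the run until its path length first reaches $\epsilon$. This happens because $\sum_t\eta_t=\infty$, and all these steps start in the ball. By (12), $V$ drops by at least $cb\epsilon/2$. Such drops occur arbitrarily late, contradicting the convergence of $V(\theta_t)$.

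Finally, the $a_i$ and the zeros of $F$ are Pareto stationary, which proves (i). $\square$

## D A Trap Below the Threshold

*Proof of Theorem 2.* By continuity, choose $1<\kappa_0<\min(\kappa,\kappa_\star)$ that still satisfies (7). Let $\psi$ be its twist angle. Then (7) reads
$$
\cos\psi<\frac{K-k}{K+2\rho}.
\tag{13}
$$
We first build quadratics whose linearized dynamics has closed orbits. We then make one orbit attracting and lift it off the Pareto set.

**Step 1: the tasks.** Take $u,H,C$ from Proposition 1(ii) for $\kappa_0$. Put $s=\langle u,e_3\rangle^2$ and $\Pi=\operatorname{span}(e_1,e_2)$, and let $R_\psi$ be the rotation of $\Pi$ by $\psi$. The matrix $R_{-\psi}C$ is symmetric, with positive trace and nonpositive determinant. After rotating the coordinates of $\Pi$,
$$
C=R_\psi\operatorname{diag}(c_1,-c_2),\qquad c_1>c_2\ge0 .
$$

Let $Q$ be the quarter turn about $e_3$, and let $v\in\Pi$ be a unit vector to be chosen.

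- For $i\le4$, put $u_i=(-1)^iQ^iu$ and $H_i=Q^iHQ^{-i}$.
- For $i\ge5$, put $H_i=I$ and let the $u_i$ come in pairs $\pm v$. If $K$ is odd, three of them are instead $e_3$ and $\pm\frac{\sqrt3}2v-\frac12e_3$.

Then $\sum_iu_i=0$. For parameters $\sigma,w_0>0$, set
$$
w_2=w_4=c_1+\sigma c_2,\qquad w_1=w_3=c_2+\sigma c_1,\qquad w_i=w_0\quad(i\ge5).
$$
Consider the losses $\langle u_i,x\rangle/w_i+\frac12x^\top H_ix$ on $\mathbb R^3$.

**Step 2: the linearization.** At $x=0$, the unit gradients are the $u_i$, and uniform weights solve (1). For nearby unit gradients, all the $\lambda_i$ stay positive and depend smoothly on $G$. Stationarity then gives $\lambda_i=1/K-\langle\hat g_i-F,d\rangle/\rho$. To first order,
$$
d=MF,\qquad M=(I+\Sigma/\rho)^{-1},\qquad\Sigma=\sum_iu_iu_i^\top .
\tag{14}
$$
So the Jacobian of $d$ at $0$ is $A=MJ$, where $J=\frac1K\sum_iw_i(I-u_iu_i^\top)H_i$. Both $M$ and $J$ commute with $Q^2$, so they are block diagonal for $\Pi\oplus\mathbb Re_3$. Since $B_{33}>0$, we have $A_{33}>0$.

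The planar block of $\Sigma$ is $(2-2s)I+K'vv^\top$, with $K'=K-4$ for even $K$ and $K'=K-11/2$ for odd $K$. By (13), the eigenvalues $m_1>m_2$ of the planar block $M_\Pi$ satisfy
$$
\frac{m_1-m_2}{m_1+m_2}=\frac{K'}{K'+4-4s+2\rho}\ge\frac{K-k}{K+2\rho}>\cos\psi .
$$
As $v$ turns, $M_\Pi e_1$ traces the circle with center $\frac{m_1+m_2}2e_1$ and radius $\frac{m_1-m_2}2$. We can therefore fix $v$ with $\langle M_\Pi e_1,R_\psi e_1\rangle<0$.

At $w_0=0$, we have $J_\Pi=\frac2K(c_1^2-c_2^2)R_\psi\operatorname{diag}(1,\sigma)$. Then $\operatorname{tr}A_\Pi$ is affine in $\sigma$, negative at $\sigma=0$, and positive at $\sigma=1$. At its zero in $(0,1)$, we have $\det A_\Pi>0$. This simple zero persists for small $w_0>0$.

Fix positive $\sigma,w_0$ with $\operatorname{tr}A_\Pi=0<\det A_\Pi$. The flow $\dot\xi=-A\xi$ then conserves a positive definite quadratic form $n(\xi_1,\xi_2)$, and the ellipse $\mathcal C=\{n=1,\ \xi_3=0\}$ is a periodic orbit.

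**Step 3: the final losses.** Let $\chi$ be smooth, compactly supported, and equal to $(n-1)^2$ near $\mathcal C$. Put
$$
P_i(\xi)=\tfrac12\xi^\top H_i\xi+\frac{\varepsilon}{w_i}\chi(\xi),\qquad \bar w_i=\frac{w_i}{\sum_{j=1}^Kw_j},\qquad\bar H=\sum_i\bar w_iH_i .
$$
Choose a scalar $h\in[1,\kappa_0]$ that is not an eigenvalue of $\bar H$. Let $b_1,\dots,b_K$ be the standard basis of $\mathbb R^K$. For $r>0$, define on $\mathbb R^3\times\mathbb R^K$
$$
l_i(x,y)=\frac{\langle u_i,x\rangle}{w_i}+r^2P_i(x/r)+\frac h2\|y-rb_i\|^2 .
$$
The Hessian eigenvalues are within $O(\varepsilon)$ of $[1,\kappa_0]$, uniformly in $r$. Fix $\varepsilon>0$ so small that the losses are $\kappa$-conditioned.

Use the affine coordinates $(\xi,\zeta)$ given by $x=r\xi$, $y=r\nu$ and $\nu=\bar w+r\zeta$. Then
$$
g_i=\big(u_i/w_i+r\nabla P_i(\xi),\ \ hr(\nu-b_i)\big).
$$
The second block contributes only $O(r^2)$ to inner products. Hence, uniformly on compact sets of $(\xi,\zeta)$,
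$$
\lambda_i/\|g_i\|=w_i/K+r f_i(\xi)+O(r^2)
$$
for smooth functions $f_i$. The $x$-component of $d$ is therefore $r\Phi(\xi)+O(r^2)$. Expanding it directly, and also through (14), gives
$$
\Phi=\sum_i\frac{f_iu_i}{w_i}+\frac1K\sum_iw_i\nabla P_i=A\xi+\varepsilon M'\nabla\chi,\qquad M'=M(I-\Sigma/K).
\tag{15}
$$
The matrix $M'$ is symmetric and block diagonal. It is positive definite because the $u_i$ are not all parallel. With $\gamma=\frac hK\sum_iw_i$, the flow of $-d$ is, up to $O(r)$,
$$
\dot\xi=-\Phi(\xi),\qquad\dot\zeta=-\gamma\zeta+h\sum_if_i(\xi)(b_i-\bar w).
\tag{16}
$$

**Step 4: an attracting orbit.** Since $\nabla\chi=0$ on $\mathcal C$, the ellipse is still a periodic orbit of the first equation in (16). Along it, the second equation has a unique periodic solution. Write this solution as $\zeta^*(\xi)$, and extend $\zeta^*$ smoothly to $\mathbb R^3$. For $\xi$ near $\mathcal C$,
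$$
\frac d{dt}(n-1)=-2\varepsilon(n-1)\,\nabla n^\top M'\nabla n,\qquad\dot\xi_3=-A_{33}\xi_3,
$$
$$
\frac d{dt}(\zeta-\zeta^*)=-\gamma(\zeta-\zeta^*)+O(|n-1|+|\xi_3|).
$$
Thus, for small $\epsilon_0>0$, the function
$$
W=(n-1)^2+\xi_3^2+\epsilon_0\|\zeta-\zeta^*(\xi)\|^2
$$
satisfies $\dot W\le-c_0W$ near the orbit $\{W=0\}$, for some $c_0>0$.

**Step 5: the orbit avoids the Pareto set.** If a convex combination of the $g_i$ vanishes, the second block forces its coefficients to equal $\nu$. Pareto stationarity therefore requires $\sum_i\nu_i\nabla_xl_i=0$. Now
$$
\frac1r\sum_i\nu_i\nabla_xl_i=Y+O(r),\qquad Y=\sum_i\frac{\zeta_iu_i}{w_i}+\sum_i\bar w_i\nabla P_i(\xi).
\tag{17}
$$
On the orbit, $\nabla P_i=H_i\xi$ and $\Phi=A\xi$. Using (15), (16) and $\sum_iu_i=0$, we obtain
$$
\dot Y=-\gamma Y+(hI-\bar H)A\xi .
$$
The unique periodic solution is
$$
Y=(hI-\bar H)\,A_\Pi(\gamma I-A_\Pi)^{-1}\xi .
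$$
It never vanishes, because $hI-\bar H$ is invertible and the eigenvalues of $A_\Pi$ are nonzero and purely imaginary.

**Step 6: trapping the iteration.** Choose $\delta>0$ so small that $\dot W\le-c_0W$ and $Y\ne0$ on the compact set $U=\{W\le\delta\}$. Then choose $r$ so small that two things hold. First, the left side of (17) is nonzero on $U$, so $U$ contains no Pareto-stationary point. Second, the derivative of $W$ along the true field $-d$ is at most $-c_0\delta/4$ on the shell $\{\delta/2\le W\le\delta\}$.

Finally, choose $\bar\eta$ small. By Taylor's theorem, a step of size at most $\bar\eta$ from the shell decreases $W$, and a step from $\{W\le\delta/2\}$ lands in $U$. Hence every run that starts in $U$ stays in $U$. $\square$
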